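# The Sharp Velocity Growth of a Periodically Driven Two-Joint Manipulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity observers for manipulators are often designed under the assumption that the joint velocities are bounded. This paper asks whether a smooth periodic torque with zero mean guarantees such a bound for a two-joint planar arm under gravity. For one joint the answer is known to be positive.

It is shown that without friction the velocity is always $O(t/\log t)$. With small viscous friction of size $\varepsilon$ at both joints, it is ultimately $O(1/(\varepsilon\log(1/\varepsilon)))$. If an explicit integral of the arm's parameters is nonzero, both orders are attained by suitable motions, for every nonzero torque of this kind applied at one joint.

The integral is nonzero for almost all parameters, and in particular for the Pendubot on which Celani tested his Luenberger-style observer. Along the accelerating motions of the frictionless arm, the error of that observer is unbounded for every tuning.

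## I. INTRODUCTION

Many observers for robots with position measurements require a bound on the velocities. In the observer of Celani [1], the bound fixes both a saturation level and the gain. That observer is tested on a frictionless Pendubot driven by the input $1.5\sin(100t)$, and the bound is postulated. Later designs dispense with it [2] or schedule the gain [3]. These works leave open whether such an innocent input can produce unbounded velocities at all. For a single pendulum it cannot, by theorems of Moser [4], Levi [5] and You [6].

This paper shows that for the Pendubot it can, and determines the exact order of the fastest growth. It also determines the order of the best velocity bound when a little friction is present. The accelerating motions start at high speed; nothing is claimed about the particular motion from rest that is simulated in [1].

The mechanism is as follows. A fast rotation of the folded arm is unstable, and the elbow can leave the folded position, make one turn, and come back. Gravity allows these turns to be scheduled at times when the torque does positive work on them. At speed $\lambda$, the construction fits a number of order $\lambda/\log\lambda$ of them into each period.

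Section II states and proves the result. Section III relates it to earlier work, and Section IV applies it to the Pendubot and its observer.

Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$, without arguments, denote positive constants that may change from line to line. They may depend on the arm and on the torque, but not on $\varepsilon$ or on the motion.

## II. MAIN RESULT

Consider the arm
$$M(q)\ddot q+C(q,\dot q)\dot q+\varepsilon F\dot q+g(q)=u(t),\qquad q\in\mathbb R^2, \tag{1}$$
with velocity $v=\dot q$. Here $C(q,\dot q)\dot q$ is the Coriolis and centrifugal term, $F$ is a fixed symmetric positive definite matrix, and $0\le\varepsilon\le1$. As in [1],
$$M=\begin{pmatrix}\pi_1+\pi_2+2\pi_3\cos q_2&\pi_2+\pi_3\cos q_2\\ \pi_2+\pi_3\cos q_2&\pi_2\end{pmatrix},$$
$$g=\nabla U,\qquad U=g_0\big(\pi_4\sin q_1+\pi_5\sin(q_1+q_2)\big),$$
where $g_0,\pi_1,\pi_2,\pi_3>0$ and $\pi_1\pi_2>\pi_3^2$.

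Write $x=q_2$ and define
$$m(x)=M_{11},\quad m_0=m(\pi),\quad \Delta(x)=\det M,\quad \rho=\frac{\Delta}{m},\quad k=\frac{M_{12}}m,$$
$$Y(x)=\frac{2\cos(x/2)}{m}\sqrt{\frac{\pi_3\Delta}{m_0}},\qquad n=k+Y,\qquad \chi(x)=\int_0^x\Big(\frac{\Delta}{m^2Y}-k\Big)\quad(|x|<\pi).$$
The two quantities that govern the acceleration are
$$G=g_0\int_{-\pi}^{\pi}\big[\pi_4\,n\cos\chi+\pi_5(n-1)\cos(\chi+x)\big]dx, \tag{2}$$
$$w(t)=2\pi u_2(t)-Nu_1(t),\qquad\text{where } N=\int_{-\pi}^\pi n\,dx .$$

The following assumptions will be used.

**A1.** $u$ is $C^\infty$, is $T$-periodic, and has zero mean.

**A2.** $G\ne0$.

**A3.** $w$ is not identically zero.

Since $Y\ge0$ on $[-\pi,\pi]$ and
$$\int_{-\pi}^\pi k\,dx=\pi\Big(1-\frac{\pi_1-\pi_2}{\sqrt{(\pi_1+\pi_2)^2-4\pi_3^2}}\Big)>0,$$
one has $N>0$. Thus A3 holds for every nonzero torque applied at the shoulder only (Pendubot) or at the elbow only (Acrobot). Assumption A2 is verified in Section IV.

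Let $R_\varepsilon=1/(\varepsilon\log(1/\varepsilon))$.

**Theorem 1.** *(i) Under A1, there exist $C,\varepsilon_0>0$ such that every motion of (1) satisfies*
$$\limsup_{t\to\infty}\frac{\|v(t)\|}{t/\log t}\le C\quad\text{if }\varepsilon=0,\qquad \limsup_{t\to\infty}\|v(t)\|\le CR_\varepsilon\quad\text{if }0<\varepsilon\le\varepsilon_0 .$$

*(ii) Under A1–A3, there exist $c,V_0,\varepsilon_0>0$ such that for each $\varepsilon\in[0,\varepsilon_0]$ some motion with $\|v(0)\|\le V_0$ satisfies*
$$\liminf_{t\to\infty}\frac{\|v(t)\|}{t/\log t}\ge c\quad\text{if }\varepsilon=0,\qquad \liminf_{t\to\infty}\|v(t)\|\ge cR_\varepsilon\quad\text{if }\varepsilon>0 .$$

The proof occupies the rest of the section. Set
$$\phi=q_1+\int_0^xk,\qquad p=m\dot\phi,\qquad f=u-g-\varepsilon Fv .$$
The kinetic energy is $\mathcal K=\frac12m\dot\phi^2+\frac12\rho\dot x^2$. The generalized forces conjugate to $\phi$ and $x$ are $f_1$ and $f_2-kf_1$. In particular, $\dot p=f_1$.

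Let $\lambda=\sqrt{2(\mathcal K+U-\min U+2)}$, which is comparable to $1+\|v\|$. Then
$$\lambda\dot\lambda=u\cdot v-\varepsilon v^{\rm T}Fv. \tag{3}$$
Hence $\dot\lambda\le C-c\varepsilon\lambda$. So there is a constant $L\ge1$ such that every motion enters the region $\varepsilon\lambda\le L$ and stays there. In this region $f$ and $\dot\lambda$ are uniformly bounded.

### A. The upper bound

**Lemma 2.** *If $\Lambda=\lambda(t_0)$ is large enough and $\varepsilon\Lambda\le L$, then*
$$\Big|\int_{t_0}^{t_0+T}u\cdot v\,dt\Big|\le \frac{C\Lambda}{\log\Lambda}.$$

*Proof.* Consider first a free motion ($f=0$) with $2\mathcal K=1$ and $p=j$, so that $\rho\dot x^2=1-j^2/m$. It is claimed that there are bounded numbers $\Omega_1,\Omega_2$, depending only on $j$, such that
$$\phi(\ell)-\phi(0)=\Omega_1\ell+O(1),\qquad x(\ell)-x(0)=\pm\Omega_2\ell+O(1), \tag{4}$$
uniformly in $j$ and $\ell\ge0$. The sign is that of $\dot x(0)$, and $\Omega_2=0$ if $j^2\ge m_0$.

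The claim is clear when $x$ is constant. Otherwise, put $s=\sin(x/2)$ and write $m-j^2=4\pi_3(s_0^2-s^2)$. Since $m-m_0=4\pi_3\cos^2(x/2)$,
$$\Big|\dot\phi-\frac j{m_0}\Big|\,dt\le \frac{C\cos^2(x/2)\,|dx|}{\sqrt{m-j^2}}\le\frac{C\,|ds|}{\sqrt{s_0^2-s^2}} .$$
If $j^2\neq m_0$, then $x$ is periodic modulo $2\pi$. The integral of the right side over one period is uniformly bounded, so (4) holds with the mean velocities. If $j^2=m_0$, the same bound applies to the whole separatrix, and (4) holds with $\Omega_1=j/m_0$.

Return to the forced motion. During the period, $p$ varies by $O(1)$ and $\sqrt{2\mathcal K}=\Lambda+O(1)$. Thus $p/\sqrt{2\mathcal K}$ varies by $O(1/\Lambda)$. Let $j$ be its value of least modulus; then $j^2\le m(x(t))$ throughout the period. Consequently, at each time, $v/\Lambda$ is within $O(\Lambda^{-1/2})$ of a velocity at the same position that has $2\mathcal K=1$, $p=j$, and the same sign of $\dot x$. Either sign may be used if $\dot x=0$.

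In the time scale $\Lambda t$, the motion solves the free equations with a forcing $O(\Lambda^{-2})$. By Gronwall's inequality there is $c_1>0$ such that it stays within $O(1)$ of the corresponding free motion for a scaled time $2c_1\log\Lambda$.

Divide the period into $I=T\Lambda/\ell$ equal pieces of scaled length $\ell\in[c_1\log\Lambda,2c_1\log\Lambda]$. On each piece (4) holds for the forced motion. The sign in (4) is the same on all pieces unless $\dot x$ vanishes at some time. In that case, comparison from that time with both signs gives $\Omega_2\ell=O(1)$, so the sign is immaterial.

Since $\int_0^xk$ is a linear function plus a periodic one, $q$ changes on every piece by $\Omega\ell+O(1)$, with one and the same bounded vector $\Omega$. Let $t_i$ be the initial times of the pieces. By A1, $\sum_iu(t_i)=O(1)$. Therefore
$$\int u\cdot dq=\sum_iu(t_i)\cdot\big(\Omega\ell+O(1)\big)+O(I\ell^2/\Lambda)=O(\ell+I),$$
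which is $O(\Lambda/\log\Lambda)$. ∎

*Proof of Theorem 1(i).* By (3) and Lemma 2, for large $\Lambda=\lambda(t_0)$ with $\varepsilon\Lambda\le L$,
$$\lambda(t_0+T)-\Lambda\le \frac{C}{\log\Lambda}-c\varepsilon\Lambda . \tag{5}$$
If $\varepsilon=0$, then $\lambda\log\lambda$ increases by at most a constant per period, which gives the first bound.

Let $\varepsilon>0$ be small and let $C_2$ be a large constant. For $\Lambda\ge C_2R_\varepsilon$ the right side of (5) is at most $-1/\log(1/\varepsilon)$. Since $\dot\lambda$ is bounded, the second bound follows. The same argument gives
$$\lambda(0)\le C_2R_\varepsilon\ \Longrightarrow\ \lambda(t)\le2C_2R_\varepsilon\quad\forall t\ge0. \tag{6}$$
∎

### B. The folded rotation and its separatrices

For $p>0$ introduce
$$\mu=\frac1p,\qquad\kappa=\varepsilon p,\qquad y=\frac{\rho\dot x}{p},\qquad h(x,y)=\frac{y^2}{2\rho}+\frac1{2m}-\frac1{2m_0}.$$
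Use $\phi$ as the independent variable, and denote $d/d\phi$ by a prime. Equation (1) becomes
$$\begin{aligned}x'&=m\,h_y,& y'&=-m\,h_x+m\mu^2\big(f_2-(k+y)f_1\big),\\ t'&=m\mu,& \mu'&=-m\mu^3f_1,\qquad \kappa'=m\mu^2\kappa f_1.\end{aligned} \tag{7}$$
Here $f=u(t)-g(q)-\kappa Fv/p$, and $v/p=(1/m-ky/\rho,\;y/\rho)$. Hence (7) is smooth for all real $\mu,\kappa$, is periodic in $\phi$ and $t$, and does not contain $\varepsilon$. Moreover,
$$h'=\mu^2x'\big(f_2-(k+y)f_1\big). \tag{8}$$

At $\mu=0$, the $(x,y)$ system has a saddle at $(\pi,0)$ with eigenvalues $\pm\nu$, where $\nu^2=\pi_3/\rho(\pi)$. The separatrix $y=Y(x)$ leads from $x=-\pi$ to $x=\pi$. Along it $q_1=\phi_0+\chi(x)$, where $\phi_0$ is the value of $\phi$ at $x=0$. Neighborhoods of successive saddles are identified by the symmetry $q_2\mapsto q_2+2\pi$, which shifts $\phi$ by a constant.

Kelley's center manifold theorem [7] will be used in the following form. Let $\vartheta'=\omega+O(\|\zeta\|)$, $\zeta'=P\zeta+O(\|\zeta\|^2)$ be a smooth system, periodic in the angles $\vartheta$, with $\omega$ and $P$ constant. Then it has locally invariant center-stable and center-unstable manifolds of any prescribed finite smoothness. They are graphs, periodic in $\vartheta$, that are tangent at $\zeta=0$ to the corresponding spectral subspaces of $P$.

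Take $\vartheta=(\phi,t)$ and $\zeta=(x-\pi,y,\mu,\kappa)$. The two manifolds can be written as $y=y^s$ and $y=y^u$, where $y^s,y^u$ are $C^6$ functions of $(x,\phi,t,\mu,\kappa)$. At $\mu=0$ their orbits stay near the saddle in forward and backward time respectively, so there $y^s=Y$ and $y^u=-Y$.

Expand $y^s=Y+\mu y_1+O(\mu^2)$ and $h(x,y^s)=\mu H_1+\mu^2H_2+O(\mu^3)$. By (8), $H_1=Yy_1/\rho$ is constant along the orbits of the $\mu=0$ flow on the separatrix. It vanishes at $x=\pi$, so $H_1=0$ and $y_1=0$. Then $H_2$ also vanishes at $x=\pi$, and (8) gives
$$H_2=-\int_x^\pi(f_2-nf_1)\,dx\qquad(x<\pi), \tag{9}$$
where the integral is taken along the unperturbed separatrix. In the same way $y^u=-Y+O(\mu^2)$. On the branch of the center-unstable manifold that leaves $x=-\pi$, one has $h=\mu^2\int_{-\pi}^x(f_2-nf_1)\,dx+O(\mu^3)$.

Near the saddle, replace $(x,y)$ by $a=y-y^s$ and $b=y-y^u$. Invariance of the two manifolds and the expansions above give
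$$a'=Aa,\qquad b'=-Bb,\qquad |x-\pi|+|y|\le C(|a|+|b|+\mu^2). \tag{10}$$
The functions $A,B$ are $C^1$ and lie in $[\nu/2,2\nu]$ near $\zeta=0$.

Let $r\in(0,1)$ be small. A *turn* consists of two parts:

- a *flight* along the separatrix, from the exit section $\{a=r\}$ of one saddle to the entry section $\{b=r\}$ of the next;
- a *passage* through the box $0<a,b\le r$, which ends on the exit section of the new saddle.

Let $a_0$ be the value of $a$ at the end of the flight. It is a $C^5$ function of the starting point $(b,\phi,t,\mu,\kappa)$. Suppose that $b=0$ at the start. Adding the increment (8) during the flight to the two expansions of $h$, one finds at the entry section
$$a_0\,\frac{y+y^s}{2\rho}=h(x,y)-h(x,y^s)=\mu^2\int_{-\pi}^\pi(f_2-nf_1)\,dx+O(\mu^3).$$
Since $n$ is even and $\chi$ is odd, the integral equals $w(t)+G\cos\phi_0$ at $\kappa=0$. By Taylor's formula there are $C^1$ functions $D,D_1$ and constants $c_r>0$, $\phi_r$ such that, for all small $b$,
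$$a_0=\mu^2D+bD_1,\qquad D|_{\mu=\kappa=0}=c_r\big(w(t)+G\cos(\phi+\phi_r)\big). \tag{11}$$

Finally, split the work of the torque as
$$u\cdot v\,dt=\frac{u_1p}{m_0}\,dt+u\cdot z\,d\phi,\qquad z=m\Big(\frac vp-\Big(\frac1{m_0},0\Big)\Big). \tag{12}$$
The vector $z$ is a smooth function of $(x,y)$ that vanishes at the saddle. On the separatrix $z=(-n,1)\,x'$, so there $\int z\,d\phi=(-N,2\pi)$.

### C. Scheduling one turn

By A1 and A3, $w$ takes all sufficiently small positive values. By A2, there is therefore a compact interval $J$ of length $t_1\in(0,T)$ on which $0<w_*\le w<|G|$, for some constant $w_*$. Move the origin of time back by less than $T$ so that $J=[0,t_1]$. This affects only the value of $V_0$.

Fix $\varepsilon$, so that $\kappa=\varepsilon/\mu$, and put $\xi=(t,\log\mu)$. An *arc* is a $C^1$ curve in the exit section, parametrized by $\phi$ over a closed interval of length $4\pi$, along which
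$$|b|+\Big|\frac{db}{d\phi}\Big|\le\bar\mu^{5/2},\qquad\Big\|\frac{d\xi}{d\phi}\Big\|\le\bar\eta:=\bar\mu\log(1/\bar\mu).$$
Here $\bar\mu>0$ is the value of $\mu$ at the left endpoint. The value $\bar t$ of $t$ at that endpoint is called the *time* of the arc.

**Lemma 3.** *There exist $r,\mu_*,C_1>0$, independent of $\varepsilon$, with the following property. Let $\Gamma$ be an arc with $\bar t\in J+T\mathbb Z$, $\bar\mu\le\mu_*$ and $\varepsilon/\bar\mu\le\mu_*$, and let $C_1\bar\eta\le\tau\le T$. Then one turn maps some compact subinterval of $\Gamma$ homeomorphically onto an arc with time $\bar t+\tau$. Along each of these turns, $\int u\cdot z\,d\phi\ge w_*/2$.*

*Proof.* The number $r$ is chosen first and $\mu_*$ afterwards. Constants written $C_r$ may depend on $r$; those written $C$ do not. Motions are followed only up to time $\bar t+3T$. Since $\dot p$ is bounded, $\mu/\bar\mu\to1$ uniformly as $\mu_*\to0$.

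*Step 1: the flight.* By (11), as $\mu_*\to0$ the function $a_0/\bar\mu^2$ on $\Gamma$ becomes $C^1$-close to $c_r(w(\bar t)+G\cos(\phi+\phi_r))$. The latter has a simple zero in the middle half of the interval, with slope bounded away from zero uniformly in $\bar t\in J+T\mathbb Z$. Hence on some subinterval $a_0$ runs monotonically through $(0,\bar\mu^{12}]$, with $|da_0/d\phi|\ge\bar\mu^2/C_r$. Use $\log a_0$ as the parameter on this subinterval.

*Step 2: the duration of the passage.* By (10), $b$ decreases and $a$ increases, and $a$ reaches $r$ after a $\phi$-interval of length $s_*$ with
$$\frac1{2\nu}\log\frac r{a_0}\le s_*\le\frac2\nu\log\frac r{a_0}. \tag{13}$$
Recall that $t'=m\mu$. For $a_0=\bar\mu^{12}$, the exit time is thus at most $\bar t+C_1\bar\eta$; this defines $C_1$. As $a_0$ decreases, the exit time varies continuously, and by the lower bound in (13) it eventually equals $\bar t+2T$. Restrict $a_0$ to the range between $\bar\mu^{12}$ and the first value at which this happens.

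*Step 3: derivatives.* Let $\delta$ denote the derivative with respect to $\log a_0$ at fixed $\phi$, and set
$$X=\delta\log a,\qquad W=|\delta\log b|+\|\delta\xi\|/\bar\mu .$$
In the box, $(\log a)'=A$, $(\log b)'=-B$ and $\xi'=\mu\Phi$. The functions $A,B,\Phi$ of $(a,b,\phi,t,\mu,\kappa)$ have $C^1$ bounds independent of $r$. Differentiation with respect to $\log\mu$ acts on them as $\mu\partial_\mu-\kappa\partial_\kappa$. Hence, almost everywhere,
$$|X'|+|W'|\le C\big(a|X|+(r+\bar\mu)W\big). \tag{14}$$
By Step 1, the entry values of $\phi$ and $\xi$ have derivatives at most $C_ra_0\bar\mu^{-2}$ with respect to $\log a_0$. So at entry $|X-1|+W\le C_ra_0\bar\mu^{-3}$.

Choose $r$ and $\mu_*$ so that $C(r+\mu_*)\le\nu/4$. Let $s$ be the increment of $\phi$ since entry. As long as $|X|\le2$, inequality (14) and $a'\ge\nu a/2$ give
$$W(s)\le W(0)e^{\nu s/4}+\frac{8C}{\nu}a(s).$$
By (13), $e^{\nu s_*/4}\le a_0^{-1/2}$, so $W(0)e^{\nu s_*/4}\le C_r\bar\mu^3$. It follows that both $\sup W$ and $\int(a+W)\,ds$ are at most $Cr+C_r\bar\mu^3$. For small $r$ and $\mu_*$, integration of (14) then shows that $|X-1|\le1/2$ and $W\le1$ during the whole passage.

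*Step 4: the new arc.* The exit value of $\phi$ has derivative $-X/A\le-1/(4\nu)$ with respect to $\log a_0$. So the exit points form a $C^1$ graph over $\phi$, on which
$$\|d\xi/d\phi\|\le C\bar\mu,\qquad |d\log b/d\phi|\le C,\qquad b\le re^{-\nu s_*/2}\le a_0^{1/4}\le\bar\mu^3.$$
Along this graph $t$ goes from at most $\bar t+\tau$ to $\bar t+2T$, with slope $O(\bar\mu)$. There is therefore a point with $t=\bar t+\tau$, and the graph extends at least $4\pi$ to its right. For small $\mu_*$, this piece is an arc.

*Step 5: the work.* As $\mu_*\to0$, the flight converges to the part of the separatrix outside the boxes, and $t-\bar t\to0$ on it. The flight thus contributes $w(\bar t)+O(r)+o(1)$ to $\int u\cdot z\,d\phi$. By (10) and $s_*=O(1/\bar\mu)$, the passage contributes at most
$$C\int(a+b+\mu^2)\,ds\le C(r+\bar\mu)$$
in modulus. The total is at least $w_*/2$ for small $r$ and $\mu_*$. ∎

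### D. The lower bound

*Proof of Theorem 1(ii).* Start from an arc with time $iT$, where $i$ is an integer. Apply Lemma 3 repeatedly with $\tau=C_1\bar\eta$, as long as the new time does not exceed $iT+t_1$. Then apply it once more, with $\tau\in[T-t_1,T]$ chosen to produce an arc with time $(i+1)T$. Call this sequence of turns a *cycle*.

On arcs, $\lambda$ is comparable to $p$. Along any motion, $p$ changes by $O(1)$ during a cycle. Hence there is $\Lambda_0$ such that the cycle can be completed whenever
$$\lambda\ge\Lambda_0,\qquad\varepsilon\lambda\le1/\Lambda_0 \tag{15}$$
at some point of its first arc.

Take a motion that follows the cycle, and let $\Lambda$ and $\Lambda^+$ be its initial and final values of $\lambda$. It makes at least $c\Lambda/\log\Lambda$ turns, and the cycle lasts $T+O(\Lambda^{-1}\log\Lambda)$. Since $u_1$ has zero mean and $p$ varies by $O(1)$, the first term of (12) integrates to $O(\log\Lambda)$. By Lemma 3, the second term integrates to at least $c\Lambda/\log\Lambda$. After enlarging $\Lambda_0$, equation (3) gives
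$$\Lambda^+-\Lambda\ge\frac c{\log\Lambda}-C\varepsilon\Lambda,\qquad|\Lambda^+-\Lambda|\le C\le\Lambda_0. \tag{16}$$

Choose a first arc with $b=0$, $t=0$ and $\mu$ constant, on which $2\Lambda_0\le\lambda\le3\Lambda_0$. Choose $\varepsilon_0$ so small that the lower bound in (16) is positive for $\Lambda_0\le\Lambda\le2\Lambda_0$. Then $\lambda\ge\Lambda_0$ at the end of every cycle. After a further reduction of $\varepsilon_0$, (6) gives $\varepsilon\lambda\le2C_2/\log(1/\varepsilon)\le1/\Lambda_0$ at all times when $\varepsilon>0$. So (15) persists, and the construction never stops.

It produces nested nonempty compact subintervals of the first arc. A point of their intersection gives a motion that follows every cycle, and its $i$-th cycle ends at time $iT+O(1)$.

If $\varepsilon=0$, then by (16) the quantity $\lambda\log\lambda$ gains at least a positive constant in each cycle. This gives the first bound.

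If $\varepsilon>0$, there is a constant $c_2>0$ such that the gain in (16) is at least $c/\log(1/\varepsilon)$ whenever $\Lambda\le c_2R_\varepsilon$. Thus $\liminf\lambda\ge c_2R_\varepsilon-C$, which gives the second bound for small $\varepsilon_0$. ∎

**Remark 4.** The energy balance (3) alone yields the bounds $O(t)$ and $O(1/\varepsilon)$. Theorem 1 shows that a zero-mean periodic torque saves a logarithm, and that under A2–A3 it saves no more.

## III. COMPARISONS AND RELATIONS WITH EXISTING RESULTS

The boundedness theorems [4]–[6] rest on invariant curves of the period map, which separate the phase cylinder of a single pendulum. Theorem 1 shows that their conclusion fails for the double pendulum. Under A2, it fails for every nonzero smooth zero-mean periodic torque at one joint, however small.

The closest results on unbounded motions stem from Mather's acceleration theorem for geodesic flows perturbed by time-periodic potentials. Proofs and extensions are given by Bolotin and Treschev [8], by Delshams, de la Llave and Seara [9], and by Gidea and de la Llave [10]. The last paper obtains the optimal, linear growth of energy for generic potentials. Gelfreich and Turaev [11] treat chaotic Hamiltonian systems with a slowly varying parameter. The idea of gaining energy by timing homoclinic excursions comes from this literature.

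The results of [8]–[10] assume that the limiting flow at infinite energy has a transverse homoclinic orbit. They do not apply here, because the free arm is integrable and the splitting (11) vanishes as the speed grows. Also, the forcing is a prescribed torque, and not a generic potential on the configuration torus. The resulting law is different: the optimal growth of the energy is $t^2/\log^2t$.

The integral (2) is a Melnikov integral; Melnikov's method was applied to the unforced double pendulum by Dullin [12]. A logarithmic loss of the same origin is known for Arnold diffusion in a priori unstable systems, where Berti, Biasco and Bolle [13] found the optimal time for a drift across a fixed range of actions. Theorem 1 gives matching upper and lower bounds over infinite time for one fixed mechanical system, and it covers friction. The author is not aware of an earlier result of this kind for a periodically driven arm.

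## IV. APPLICATION TO THE PENDUBOT

The parameters used in [1] are
$$(\pi_1,\dots,\pi_5)=(0.0308,\ 0.0106,\ 0.0095,\ 0.2086,\ 0.0630),\qquad g_0=9.81.$$

**Proposition 5.** *For these parameters $G>0$. Moreover, A2 holds for Lebesgue almost every admissible $(\pi_1,\dots,\pi_5)$.*

*Proof.* The functions $k,Y,\chi$ are unchanged when $\pi_1,\pi_2,\pi_3$ are multiplied by $10^4$. In these units,
$$m=414+190\cos x,\qquad k=\frac12-\frac{101}m,\qquad 153.6\le\sqrt\Delta\le180.7,$$
$$Y=\sqrt{\frac\Delta{224}}\,\frac{\sqrt{m-224}}m,\qquad \frac{d\chi}{dx}+k=\frac1m\sqrt{\frac{224\,\Delta}{m-224}} .$$
The function $\sqrt{m-224}/m$ increases up to $m=448$ and then decreases. Therefore $Y\le0.404$ on $[0,\pi]$, $Y\ge0.31$ on $[0,2\pi/3]$, and $Y\le0.25$ on $[5\pi/6,\pi]$. Also $\chi\ge-x/3$, because $k<1/3$.

Evaluation at the endpoints of four intervals gives the following bounds. The last column bounds $\pi_4n\cos\chi-\pi_5(1-n)$ from below, and hence also the integrand of (2).

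| $x$ | $k\ge$ | $d\chi/dx+k\le$ | $\lvert\chi\rvert\le$ | range of $n$ | integrand $\ge$ |
|---|---|---|---|---|---|
| $[0,\pi/2]$ | 0.256 | 0.475 | 0.53 | $[0.56,0.74]$ | 0.07 |
| $[\pi/2,2\pi/3]$ | 0.183 | 0.872 | 0.71 | $[0.49,0.67]$ | 0.04 |
| $[2\pi/3,5\pi/6]$ | 0.095 | 2.16 | 1.80 | $[0,0.59]$ | −0.07 |
| $[5\pi/6,\pi)$ | 0.049 | – | – | $[0,0.35]$ | −0.12 |

The integrand is even, so
$$G\ge2g_0\,\frac\pi6\,(3\cdot0.07+0.04-0.07-0.12)>0 .$$

For the second statement, note that $\chi+\nu^{-1}\log(\pi-x)$ is analytic in $x\in[0,\pi]$ and in the parameters. For complex parameters near real ones, the integrand of (2) is therefore $O((\pi-x)^{-1/2})$, locally uniformly. Thus $G$ is real analytic on the connected set of admissible parameters. It is not identically zero, so its zero set has measure zero. ∎

Theorem 1 therefore applies to the frictionless Pendubot of [1] with $u=(1.5\sin100t,\,0)$. For $\varepsilon=0$, the observer of [1] is
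$$\begin{aligned}\dot{\hat q}&=\hat v-\theta\alpha(\hat q-q),\\ \dot{\hat v}&=-M^{-1}(q)\big(C(q,\sigma_V(\hat v))\sigma_V(\hat v)+g(q)-u\big)-\theta^2\beta(\hat q-q),\end{aligned} \tag{17}$$
where $\sigma_V$ saturates each component at a fixed level.

**Corollary 6.** *Assume A1–A3 and $\varepsilon=0$. Along the motion constructed in Theorem 1(ii), for all $\alpha,\beta,\theta>0$, all saturation levels and all initial states of (17),*
$$\limsup_{t\to\infty}\frac{\|\hat v(t)-v(t)\|}{t/\log t}>0 .$$

*Proof.* Suppose that $\hat v-v=o(t/\log t)$. The first equation of (17) gives $\hat q-q=o(t/\log t)$, and the second then gives $\dot{\hat v}=o(t/\log t)$. So $v$ varies by $o(t/\log t)$ on time intervals of unit length.

During each flight, however, $\dot q_2=py/\rho$ varies by at least $cp$, because $Y/\rho$ is not constant along it. Flights occur in every period, their duration tends to zero, and $p\ge ct/\log t$. This is a contradiction. ∎

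The corollary does not contradict the convergence theorem of [1]. It shows that the velocity bound assumed there restricts the initial state of the robot, even for the input of the original simulation.

With friction, (6) supplies the missing bound. Saturation levels of order $R_\varepsilon$ are valid for all motions that start at bounded speed. By Theorem 1(ii), under A2–A3 no smaller order is valid for all motions with $\|v(0)\|\le V_0$.

## V. CONCLUSIONS

Under a smooth zero-mean periodic torque, the velocity of a two-joint planar arm grows at most like $t/\log t$. With small friction at both joints, it is ultimately at most of order $1/(\varepsilon\log(1/\varepsilon))$. Under the explicit conditions A2–A3, which hold for the Pendubot, both orders are attained.

It remains open whether the motion from the lower equilibrium is bounded, and whether arms with three or more joints can accelerate without the logarithmic loss.

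## REFERENCES

[1] F. Celani, "A Luenberger-style observer for robot manipulators with position measurements," arXiv:math/0507072, 2005.

[2] A. Astolfi, R. Ortega, and A. Venkatraman, "A globally exponentially convergent immersion and invariance speed observer for mechanical systems with non-holonomic constraints," *Automatica*, vol. 46, 2010.

[3] A. Cristofaro and A. De Luca, "Reduced-order observer design for a robotic manipulator," arXiv:2111.11900, 2021.

[4] J. Moser, "Quasi-periodic solutions of nonlinear elliptic partial differential equations," *Bol. Soc. Brasil. Mat.*, vol. 20, 1989.

[5] M. Levi, "KAM theory for particles in periodic potentials," *Ergodic Theory Dynam. Systems*, vol. 10, 1990.

[6] J. You, "Invariant tori and Lagrange stability of pendulum-type equations," *J. Differential Equations*, vol. 85, 1990.

[7] A. Kelley, "The stable, center-stable, center, center-unstable, unstable manifolds," *J. Differential Equations*, vol. 3, pp. 546–570, 1967.

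[8] S. Bolotin and D. Treschev, "Unbounded growth of energy in nonautonomous Hamiltonian systems," *Nonlinearity*, vol. 12, 1999.

[9] A. Delshams, R. de la Llave, and T. M. Seara, "A geometric approach to the existence of orbits with unbounded energy in generic periodic perturbations by a potential of generic geodesic flows of $\mathbb T^2$," *Comm. Math. Phys.*, vol. 209, 2000.

[10] M. Gidea and R. de la Llave, "Perturbations of geodesic flows by recurrent dynamics," *J. Eur. Math. Soc.*, vol. 19, 2017; arXiv:1307.1617.

[11] V. Gelfreich and D. Turaev, "Unbounded energy growth in Hamiltonian systems with a slowly varying parameter," *Comm. Math. Phys.*, vol. 283, 2008.

[12] H. R. Dullin, "Melnikov's method applied to the double pendulum," *Z. Phys. B*, vol. 93, 1994.

[13] M. Berti, L. Biasco, and P. Bolle, "Drift in phase space: a new variational mechanism with optimal diffusion time," *J. Math. Pures Appl.*, vol. 82, 2003.
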